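# Greedy and the Price of Weights in k-Extendible Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy has approximation ratio $k$ on $k$-extendible systems, and its worst case occurs on 0-1 weights. We determine how much can be gained from a black box that solves all 0-1 instances of the given system, including its contractions, within a factor $\alpha$. For fixed $k\ge2$ and polynomially many queries, the best ratio for arbitrary weights is exactly $\inf_{\gamma>1}\frac{(k+\alpha(\gamma-1))\ln\gamma}{\gamma-1}$. Thus Greedy can be beaten by a constant if and only if $\alpha<k/2$, and for $k=2$ even an exact black box does not help. If the black box solves exactly all instances with nonzero weights in $[1,W]$, the best ratio is $1+(1+o(1))\frac{\ln k}{\ln W}$ as $W\to\infty$.

In the last part of the paper we remove the oracles. In particular, for every $\epsilon>0$ we construct a family of succinctly described 2-extendible systems on which all unweighted instances can be solved exactly in polynomial time, while the weighted problem has no polynomial time $(2-\epsilon)$-approximation unless NP = RP.

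## 1 Introduction

Suppose we can solve the unweighted version of a combinatorial optimization problem. How much does this help with the weighted version? We answer this question for a class of problems that was designed around the greedy algorithm.

A *subset system* $(E,\mathcal L)$ consists of a set $E$ of $n$ elements and a nonempty family $\mathcal L$ of *independent* subsets, closed under taking subsets. Given positive weights $w$, we want an independent set of maximum weight OPT. An algorithm has *ratio* $r$ if it returns an independent set of expected weight at least $\mathrm{OPT}/r$. Greedy scans the elements from heaviest to lightest and keeps each one that fits.

Mestre [12] introduced $k$-extendible systems and proved that Greedy has ratio $k$ on them. The class contains $b$-matching, maximum asymmetric TSP and the intersection of $k$ matroids. He asked for better ratios for problems in the class. Feldman, Harshaw and Karbasi [6] showed that polynomially many independence queries cannot give ratio $k-\epsilon$ for the class as a whole.

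Their hard instances have unit weights. Likewise, Korte and Hausmann [10] showed that Greedy performs worst on 0-1 weights in every subset system. This suggests that unweighted instances are the only obstacle, and the standard examples agree. Weighted matroid intersection reduces to the unweighted problem with an arbitrarily small loss [4]. Matroid parity has an approximation scheme with or without weights, and the threshold for $k$-matroid intersection is $(\frac14+o(1))k$ in both cases [9, 11].

There are two common ways to handle weights. The first is to round them into geometric classes and treat each class as unweighted. For $k$-extendible systems this loses a factor $O(\log k)$ in the work of Bradac, Singla and Zuzic [2] on adaptivity gaps and of Feldman and Haba [5] on streaming. Singer and Thiery [13] combined randomly shifted classes with the unweighted $(\frac k2+\epsilon)$-approximate local search of Lee, Sviridenko and Vondrák [11]. They obtained ratio $\frac{k+1}{2\ln2}$ for weighted $k$-matroid intersection.

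The second way is to reduce the range of the weights. For matchings, Gupta and Peng [7] showed that a range of $\epsilon^{-O(1/\epsilon)}$ suffices for ratio $1+\epsilon$. Bernstein et al. [1] improved this to $\mathrm{poly}(1/\epsilon)$, and proved exponential lower bounds for certain reductions based on weight intervals.

We find the limits of both approaches on $k$-extendible systems. Our lower bounds hold for every algorithm that accesses the given system through independence queries and a solver for the easier instances. With an $\alpha$-approximate unweighted solver, the optimal ratio is

$$\rho(k,\alpha)=\inf_{\gamma>1}\frac{(k+\alpha(\gamma-1))\ln\gamma}{\gamma-1}.$$

An exact solver gives $\rho(2,1)=2$, $\rho(3,1)\approx2.746$ and $\rho(k,1)\sim\ln k$. A $\frac k2$-approximate solver gives nothing over Greedy, so the result of [13] cannot be derived from extendibility and the unweighted guarantee alone. With an exact solver for weights in a bounded range, ratio $1+\epsilon$ requires a range of $k^{(1+o(1))/\epsilon}$, and this range suffices. Hence the polynomial range for matchings does not carry over to 2-extendible systems.

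The lower bounds are the main contribution. The instances of [6] are solved by a single call to an exact solver, so a different construction is needed. We must hide a heavy independent set so well that it does not change the optimum of any easy instance the algorithm submits. We then make the construction explicit with the list-decoding method of Dobzinski and Vondrák [3].

## 2 k-Extendible Systems with a Solver

An *extension* of $C\in\mathcal L$ is an independent superset of $C$. We write $C+x$ for $C\cup\{x\}$ and $C-x$ for $C\setminus\{x\}$. Throughout, $k\ge2$ is a fixed integer.

**Definition 1 ([12]).** *A subset system is $k$-extendible if, whenever $D$ extends $C$, $x\notin D$ and $C+x\in\mathcal L$, there is $Y\subseteq D\setminus C$ with $|Y|\le k$ and $(D\setminus Y)+x\in\mathcal L$.*

Applying the definition to one element at a time gives the following standard fact.

**Lemma 1.** *In a $k$-extendible system, let $C'$ and $D$ be extensions of $C$. Then some extension of $C'$ contains all but at most $k|C'\setminus C|$ elements of $D$.*

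**Definition 2.** *Let $\alpha,W\ge1$. An $(\alpha,W)$-solver receives $C\in\mathcal L$ and $v:E\to\{0\}\cup[1,W]$. It returns an extension $D$ of $C$ such that $\alpha\,v(D\setminus C)\ge v(D'\setminus C)$ for every extension $D'$ of $C$.*

Thus a $(1,1)$-solver finds a largest independent set after any deletions and contractions. Let $r(k,\alpha,W)$ be the infimum of the ratios that randomized algorithms can guarantee on $k$-extendible systems with polynomially many independence queries and calls to an arbitrary $(\alpha,W)$-solver. Our goal is the following theorem.

**Theorem 1.** *For every $k\ge2$:*

*(a) $r(k,\alpha,1)=\rho(k,\alpha)$ for all $\alpha\ge1$;*

*(b) $r(k,1,W)=1+(1+o(1))\frac{\ln k}{\ln W}$ as $W\to\infty$.*

**Corollary 1.** *We have $r(k,\alpha,1)<k$ if and only if $\alpha<k/2$. Moreover, $r(k,1,1)=(1+o(1))\ln k$ as $k\to\infty$.*

*Proof.* At $\gamma=1+x$ the expression defining $\rho$ equals $k+(\alpha-\frac k2)x+O(x^2)$. So $\rho\le k$, with strict inequality when $\alpha<k/2$. When $\alpha\ge k/2$, the inequality $\ln\gamma\ge2\frac{\gamma-1}{\gamma+1}$ gives $\rho\ge k$.

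For $\alpha=1$ the expression is $\ln\gamma+k\frac{\ln\gamma}{\gamma-1}$. The first term is at least $\ln k$ for $\gamma\ge k$, and the second is at least $\ln k$ for $\gamma\le k$. The choice $\gamma=k\ln k$ gives the matching bound. □

We prove the upper bounds of Theorem 1 in Section 2.1 and the lower bounds in Section 3.

### 2.1 Scaled Greedy

Fix $\gamma>1$ and $\epsilon>0$. Let $c=\frac k{\gamma-1}$ and $\eta=\epsilon\frac{\gamma-1}{\gamma}$. The algorithm in Fig. 1 works through decreasing scales $M$. At each scale it sets aside $cM$ of the weight of an element to pay for the elements it may block later. For $W=1$ this is the familiar scheme of randomly shifted weight classes, as in [13].

```
SCALED-GREEDY(E, w)
1  discard every e with {e} dependent;  S ← ∅
2  M ← γ^u · w_max / c, with u uniform in [0,1]
3  while M ≥ η · w_max / n
4  do for each e
5     do v_M(e) ← min{M, (w(e) − cM)/α}
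6        if v_M(e) < M/W then v_M(e) ← 0
7     D ← SOLVER(S, (W/M) · v_M)
8     S ← S ∪ {e ∈ D : v_M(e) > 0}
9     M ← M/γ
10 return S
```

**Fig. 1.** Using an $(\alpha,W)$-solver for arbitrary weights

**Theorem 2.** *On a $k$-extendible system,* SCALED-GREEDY *makes $O(\log n)$ solver calls and returns a set of expected weight at least $(G-\epsilon)\mathrm{OPT}$, where*

$$G=\frac1{\ln\gamma}\left(\frac1\alpha\ln\frac{c+\alpha}{c+\alpha/W}+\frac1{cW+\alpha}\right).$$

*Proof.* Let $S^*$ be optimal. Consider an iteration that starts with $S$ and adds the set $A$. By Lemma 1 with $C=S\cap S^*$, some extension of $S$ has all but at most $k|S|$ elements of $S^*$ among its new elements. Since $v_M\le M$,

$$v_M(S^*)\le\alpha\,v_M(A)+kM|S|.$$

Sum this over all iterations. An element $e$ added at scale $M$ contributes at most

$$\alpha v_M(e)+k(M/\gamma+M/\gamma^2+\cdots)=\alpha v_M(e)+cM\le w(e)$$

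to the right-hand side. So the output weighs at least $\sum_M v_M(S^*)$.

Now extend the sequence of scales infinitely in both directions. The larger scales have $v_M=0$. The smaller ones add at most $\epsilon w_{\max}\le\epsilon\,\mathrm{OPT}$ to the sum. For an element of weight $w$, the expected sum over all scales is

$$\frac1{\ln\gamma}\int_0^\infty v_M(e)\frac{dM}M=\frac1{\ln\gamma}\left(\frac w{c+\alpha}+\int_{w/(c+\alpha)}^{w/(c+\alpha/W)}\frac{w-cM}{\alpha M}\,dM\right)=Gw.\qquad\square$$

For $W=1$, the quantity $1/G$ is the expression defining $\rho(k,\alpha)$. For $\alpha=1$, choose $\gamma$ so that $c=\frac{\ln W}W$. Then

$$\frac1G\le\frac{\ln(1/c)+\ln(k+c)}{\ln(1/c)-\ln(1+1/\ln W)}=1+(1+o(1))\frac{\ln k}{\ln W}.$$

This proves both upper bounds in Theorem 1.

### 2.2 Load Systems

The lower bounds need a flexible supply of $k$-extendible systems. The hard system of [6] is defined by one function with bounded increments. We give each element its own function, and we let the elements be ordered.

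Suppose each element $b$ has a *deadline* $d(b)$ and a *load function* $\ell_b$, defined on the sets containing $b$, such that

$$1\le\ell_b(X+e)-\ell_b(X)\le k\qquad\text{for all }e\notin X.\tag{1}$$

In an ordered set, let $X_b$ denote the prefix ending with $b$. The order is *valid* if $\ell_b(X_b)\le d(b)$ for all its elements $b$. The sets that have a valid order form a *load system*.

Loads are increasing, so this is a subset system. Moreover, $S$ is independent if and only if every nonempty $X\subseteq S$ contains some $b$ with $\ell_b(X)\le d(b)$. We can test independence by repeatedly removing such an element.

**Theorem 3.** *Every load system is $k$-extendible.*

*Proof.* Let $C,D,x$ be as in Definition 1. Choose a maximal $C'$ with $C\subseteq C'\subseteq D$ and $C'+x$ independent. Put $Y=D\setminus C'$, and suppose that $|Y|>k$.

For each $y\in Y$, the dependent set $C'+x+y$ has a nonempty subset $Z_y$ with $\ell_b(Z_y)>d(b)$ for all $b\in Z_y$. Since $D$ and $C'+x$ are independent, $Z_y$ contains both $x$ and $y$.

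Let $Z=\bigcup_yZ_y$. As $Z-x$ is a nonempty subset of $D$, some $b\in Z-x$ has $\ell_b(Z-x)\le d(b)$. Choose $y$ with $b\in Z_y$. The set $Z\setminus Z_y$ contains $Y-y$, so it has at least $k$ elements. By (1),

$$\ell_b(Z_y)\le\ell_b(Z)-k\le\ell_b(Z-x)\le d(b),$$

a contradiction. □

## 3 A Matching Lower Bound

In this section we complete the proof of Theorem 1.

**Theorem 4.** *Fix $k\ge2$ and $\epsilon>0$. No randomized algorithm making at most $2^{n^{0.4}}$ independence queries and solver calls can guarantee, on $k$-extendible systems,*

*(a) ratio $\rho(k,\alpha)-\epsilon$ with an $(\alpha,1)$-solver, for any fixed $\alpha\ge1$;*

*(b) ratio $1+(1-\epsilon)\frac{\ln k}{\ln W}$ with a $(1,W)$-solver, for any fixed $W\ge W_0(k,\epsilon)$.*

We build two load systems. In the *public* system, elements charge each other nearly $k$, but get a discount inside certain groups. Each group covers only a short range of weights. The *planted* system has one more, hidden, set with a discount, and this set covers the whole range. The hidden set is much heavier than any public solution. However, for the weights that a solver accepts, a public group can stand in for it.

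We treat both cases together. In case (a) we may assume that $\alpha\le k/2$ and that $\alpha$ is rational. Indeed, a solver for $\alpha'\le\alpha$ is also a solver for $\alpha$, while $\rho(k,\alpha)=k$ for $\alpha\ge k/2$ and $\rho(k,\alpha')\ge\frac{\alpha'}\alpha\rho(k,\alpha)$.

Fix a rational $\delta\in(0,\frac14]$ and a large integer $T$. Put

$$\kappa=k-\delta,\qquad H=T\ln(1+\delta),\qquad\Lambda=\begin{cases}1&\text{in case (a)},\\ \lceil16k^3W/\delta^2\rceil&\text{in case (b)}.\end{cases}$$

These are all constants. Let $p$ be a sufficiently large prime, and let $m=\lceil p^{1.4}\rceil$ and $\theta=\lceil p^{1.3}\rceil$. Unless stated otherwise, asymptotic notation refers to $p\to\infty$.

**Elements.** The ground set consists of the *levels* $E_t=\{t\}\times\mathbb F_p^3$ for $0\le t\le T$. An element of $E_t$ has deadline $d_t=m(1+\delta)^t$ and weight $1/(d_t+km)$. Let $R=\lceil d_T\rceil=O(m)$. All our loads will be at least $|X|$, so independent sets have at most $d_T\le R$ elements.

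**Groups.** For $0\le a\le T$, *window* $a$ consists of the levels $t$ with $d_a\le d_t\le\Lambda d_a$. For all $a',a''\in\mathbb F_p$, this window has a *group*

$$\{(t,x,y,z):\ t\text{ is in window }a,\ \ y=ax^2+a'x+a''\}.$$

There are $O(p^2)$ groups, each of size at most $(T+1)p^2$. Distinct polynomials of degree at most two agree at no more than two points. Hence two groups share only $O(p)$ elements.

**Lemma 2.** *Suppose that for some levels $t$ of a window we are given sets $K_t\subseteq E_t$ of size $6Rp$. Then one group contains at least $3R$ elements of each $K_t$.*

*Proof.* Choose $a',a''$ uniformly at random. Each pair $(x,y)$ lies on the curve with probability $1/p$ and accounts for at most $p$ elements of $K_t$. The events for two different pairs are independent or disjoint. So the number of elements of $K_t$ in the group has mean $6R$ and variance at most $6Rp$. By Chebyshev's inequality it is below $3R$ with probability at most $p/R=o(1)$. Take a union bound over the levels. □

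**The public system.** Its loads are

$$\pi_b(X)=\min\Big\{\kappa|X|,\ \min_{\text{groups }B\ni b}\big(m+\kappa|X\setminus B|+\alpha|X\cap B|\big)\Big\}.$$

Each term has increments in $[1,\kappa]$, and therefore so does the minimum.

For a set $S$ with $|S|\le R$, call a group $B$ *large* for $S$ if $|S\cap B|\ge m/k$. For $X\subseteq S$, the term of any other group exceeds $\kappa|X|$, so only large groups matter. There are fewer than $L=\lceil2kR/m\rceil=O(1)$ large groups, because $L$ of them would cover $2R-O(p)>R$ elements of $S$.

**The planted system.** Let $h=\lfloor(d_T-2m)/(1+\delta)\rfloor$, and let $q\in[R,2R]$ be prime. For $1\le i\le h$, reserve a *column* of $q$ elements, indexed by $\mathbb F_q$, in the first level whose deadline is at least $2m+(1+\delta)i$. The columns can be made disjoint because $hq\le2R^2\le p^3$.

A function $f:\{1,\dots,h\}\to\mathbb F_q$ selects element $f(i)$ of column $i$. Let $O$ be the set of selected elements, and define

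$$\sigma(X)=2m+k|X\setminus O|+|X\cap O|,\qquad\operatorname{pen}(X)=\delta\max\{0,|X\cap O|-\theta\}.$$

The planted loads are

$$\ell_b(X)=\operatorname{pen}(X)+\begin{cases}\min\{\pi_b(X),\sigma(X)\}&\text{if }b\in O,\\ \pi_b(X)&\text{otherwise.}\end{cases}$$

Adding an element of $O$ raises a load by an amount in $[1,\kappa+\delta]=[1,k]$. Adding any other element also raises it by an amount in $[1,k]$. By Theorem 3, both systems are $k$-extendible.

The set $O$ is independent in the planted system, since in column order its $i$th element has load at most $2m+(1+\delta)i$. The deadline of that element is at most $1+\delta$ times this bound. Therefore

$$w(O)\ge\frac1{(1+\delta)^2}\sum_{i=1}^h\frac1{i+(k+2)m}\ge\frac{H-\ln(2k+6)}{(1+\delta)^2}.\tag{2}$$

Call a set *revealing* if it contains more than $\theta$ elements of $O$. If $X$ is not revealing, then $\operatorname{pen}(X)=0$ and $\sigma(X)\ge2m+k|X|-k\theta\ge\kappa|X|$. Thus *the two systems agree on all sets that are not revealing.*

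The theorem follows from two lemmas, whose proofs we postpone. The first says that public solutions are light.

**Lemma 3.** *In case (a), let $r_0=\rho(\kappa,\alpha)$. In case (b), let $r_0=1/(1-\beta^2)$, where $\beta\in(0,\frac12]$ is any number satisfying*

$$\beta^2\ln(4\Lambda)\le(1-\beta)\ln(\kappa(1-\beta)).\tag{3}$$

*Then every independent set of the public system weighs at most $U=(H+2)/r_0$.*

The second says that the solver can ignore $O$. Consider a solver call $(C,v)$, where we may assume that $v=0$ on $C$. Among the elements of $E_t$ with $v>0$, let $K_t$ consist of the $6Rp$ with the largest values of $v$, or of all of them if there are fewer. Ties are broken in a fixed way. The *kernel* of the call is $K=C\cup\bigcup_tK_t$.

**Lemma 4.** *Suppose that neither the kernel nor any group is revealing. Then for every extension $S$ of $C$ in the planted system, there is an extension $S'$ of $C$ in the public system with $\alpha\,v(S')\ge v(S)$.*

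*Proof of Theorem 4.* By (2), our lower bound on $w(O)/U$ tends to $r_0/(1+\delta)^2$ as $T$ grows.

In case (a) we have $r_0\ge\frac\kappa k\rho(k,\alpha)$, and we take $\delta$ small. In case (b) we take $\delta=\lceil\ln W\rceil^{-2}$ and $\beta^2=(1-\frac\epsilon2)\frac{\ln k}{\ln W}$, assuming $\epsilon<1$. As $W\to\infty$ we have $\ln(4\Lambda)\sim\ln W$ and $\delta=o(\beta^2)$. In particular (3) holds for large $W$.

In either case we can now fix $T$ so that

$$w(O)\ge\Gamma U,\tag{4}$$

where the constant $\Gamma$ is strictly larger than the ratio in the theorem.

Let the public solver return a fixed optimal public extension $D(C,v)$. Let the planted solver return the same set, unless the kernel, some group or $D(C,v)$ is revealing. In that event it returns an optimal planted extension. By Lemma 4 this is an $(\alpha,W)$-solver for the planted system.

Kernels, groups and independent sets all have size at most

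$$N=R+6(T+1)Rp=O(p^{2.4}).$$

For uniformly random $f$, a fixed set of at most $N$ elements is revealing with probability at most

$$\binom N\theta q^{-\theta}\le\Big(\frac{3N}{\theta q}\Big)^\theta\le2^{-\theta}.$$

Fix the random choices of the algorithm and run it on the public system. List all groups, all kernels and solver answers of this run, and all its independence queries of size at most $R$. Larger queries are dependent in both systems. The list does not depend on $f$, and $n^{0.4}=o(\theta)$. So with probability $1-o(1)$ no listed set is revealing.

In that event the run on the planted system is identical, and its output weighs at most $U$. By averaging and (4), for some $f$ the expected weight of the output is at most $(1/\Gamma+o(1))\mathrm{OPT}$. □

### 3.1 Public Solutions Are Light

*Proof of Lemma 3.* Let $S$ be independent in the public system. Delete the $O(p)$ elements that lie in two groups large for $S$. Their total weight is $O(p/m)=o(1)$. Split the rest into *parts*: one for each of these large groups, and a singleton for each element in none of them.

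Take a valid order and number its positions $m+1,m+2,\dots$. Suppose $b$ has position $i$ and is the $j$th element of its part. Its load is at least $\kappa(i-m-j)+\alpha j$, so

$$\frac1{w(b)}=d(b)+km\ge\kappa(i-j)+\alpha j.\tag{5}$$

Give position $i$ a *budget* $\tau(i)=\ln\frac i{i-1}$, which is at least $1/i$. The total budget is at most $\ln\frac{m+d_T}m\le H+1$. It suffices to show that each part weighs at most $1/r_0$ times its budget. Let the elements of a part have positions $i_1<\dots<i_l$ and weights $w_1,\dots,w_l$.

*Case (a).* The part lies in one level, so its weights are equal. Put $\gamma=i_l/(i_l-l)$. Since $\tau$ is decreasing, the budget of the part is at least $\ln\gamma$. By (5), its weight is at most

$$\frac l{\kappa(i_l-l)+\alpha l}=\frac{\gamma-1}{\kappa+\alpha(\gamma-1)}\le\frac{\ln\gamma}{\rho(\kappa,\alpha)}.$$

*Case (b).* Put $a_j=\kappa(i_j-j)+j$. Then $w_j\le1/a_j\le1/i_j\le\tau(i_j)$. Let $\Delta=\sum_j(\tau(i_j)-w_j)$ be the unused budget. We must show that $\beta^2\sum_j\tau(i_j)\le\Delta$.

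Call $j$ *tight* if $w_j>(1-\beta)\tau(i_j)$. The other indices have total budget at most $\Delta/\beta$, so we are done if no index is tight. Otherwise let $J$ be the first tight index.

The function $\phi(i,j)=i/(\kappa(i-j)+j)$ is nonincreasing in $i$, and $\phi(i,0)=1/\kappa$. Setting $i_0=m$, we get

$$\tau(i_j)-w_j\ge\ln\frac{i_j}{i_j-1}-\ln\frac{a_j}{a_j-1}=\ln\frac{\phi(i_j,j)}{\phi(i_j-1,j-1)}\ge\ln\frac{\phi(i_j,j)}{\phi(i_{j-1},j-1)}.$$

Tightness gives $\phi(i_J,J)=i_J/a_J>1-\beta$. Summing over $j\le J$ yields $\Delta\ge\ln(\kappa(1-\beta))$.

The part lies in one window, so $\frac1{2i_J}<w_J\le\Lambda w_l\le\Lambda/i_l$. Hence the tight indices have total budget at most $\ln\frac{i_l}{i_J-1}\le\ln(4\Lambda)$. By (3),

$$\beta^2\sum_j\tau(i_j)\le\beta\Delta+\beta^2\ln(4\Lambda)\le\beta\Delta+(1-\beta)\Delta=\Delta.\qquad\square$$

### 3.2 The Solver Can Ignore the Hidden Set

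The plan is to replace the hidden elements by elements of a group. The penalty then disappears, which leaves room for extra elements. These pay for all losses in the replacement.

*Proof of Lemma 4.* The set $C$ is not revealing, so it is independent in the public system. We may assume that $v>0$ on $S\setminus C$. Fix a valid planted order of $S$, with prefixes $X_e$. Call $e\in S$ *ordinary* if

$$\pi_e(X_e)+\operatorname{pen}(X_e)\le d(e),\tag{6}$$

and *special* otherwise. A special element lies in $O$ and satisfies

$$\sigma(X_e)+\operatorname{pen}(X_e)\le d(e),\qquad\sigma(X_e)<\kappa|X_e|.\tag{7}$$

If no element is special, take $S'=S$. Otherwise let $X$ be the prefix ending with the last special element, and put $s=|X\cap O|$. The second inequality in (7) gives

$$(k-1)s>2m+\delta|X|.\tag{8}$$

Let $Q$ consist of the elements of $S\cap O$ that lie in $K$ or in a group large for $S$. By assumption, $|Q|\le(L+1)\theta=o(m)$. Put $P=(X\cap O)\setminus Q$. Then $|P|\ge\frac34s$, the set $P$ is disjoint from $C$, and every special element lies in $P\cup Q$. Each $e\in P$ has two properties.

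- It lies in no large group, so $\pi_e(X_e)=\kappa|X_e|$.
- It lies outside $K$. So for its level $t$ we have $|K_t|=6Rp$, and every element of $K_t$ has value at least $v(e)\ge1$.

Let $e^*$ be the last element of $P$, and let $g=\lfloor\delta s/(2k)\rfloor=\Omega(m)$. Since $\theta\le s/4$,

$$\operatorname{pen}(X_e)\ge\delta s/2\ge kg\qquad\text{for }e=e^*\text{ and all later }e.\tag{9}$$

We will construct a public independent set $S_1\supseteq C\setminus Q$ with

$$\alpha\,v(S_1)\ge v(S\setminus Q)+g/2.\tag{10}$$

This is enough. By Lemma 1, some public extension $S'$ of $C$ misses at most $k|Q|$ elements of $S_1$. Then

$$\alpha\,v(S')\ge v(S)+g/2-(\alpha k+1)W|Q|\ge v(S).$$

To obtain $S_1$ we delete $Q$, modify $P$, and insert *fresh* elements, meaning distinct elements outside $S$. We need at most $|P|+g\le2R$ fresh elements, so Lemma 2 supplies enough of them. Both constructions below obey the following rule.

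> For each $e\in S\setminus(P\cup Q)$, the number of elements entering its prefix is at most the number of elements of $P$ leaving it, plus $g$ if $e$ comes after $e^*$.

The rule ensures that each such $e$ meets its deadline in the public system. Indeed, consider the term attaining the minimum in $\pi_e(X_e)$. It is $\kappa|X_e|$ or the term of a large group. So it charges exactly $\kappa$ for each element of $P$, and at most $\kappa$ for any new element. Thus it does not increase if $e$ precedes $e^*$, and otherwise it increases by at most $\kappa g$. Since $e$ is ordinary, (6) and (9) apply. It remains to check the elements that we insert or move.

*Case (a).* Let $t$ be the level of $e^*$, and let $B$ be the group given by Lemma 2 for $K_t$. Delete $P\cup Q$. In the place of $e^*$, insert $\lfloor|P|/\alpha\rfloor+g$ fresh elements of $B\cap K_t$. Each has public load at most

$$\big(m+\kappa|X_{e^*}\setminus O|+|P|\big)+kg.$$

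The expression in parentheses is at most $\sigma(X_{e^*})$. It is also at most $\kappa|X_{e^*}|$, because (8) gives $(\kappa-1)|P|\ge\frac34(k-1)\cdot\frac34s>m$. Whether $e^*$ is ordinary or special, (6), (7) and (9) show that the load is at most $d(e^*)$.

All values on $P$ and $K_t$ equal 1. Hence $\alpha\,v(S_1)\ge v(S\setminus Q)+\alpha(g-1)$, which gives (10).

*Case (b).* Call $e\in P$ *early* if $d(e)\le g/(2W)$, *late* if $d(e)\ge2k|X|$, and *middle* otherwise.

A load is at least the size of its prefix, so the early elements are among the first $g/(2W)$ elements of $S$. Their total value is therefore at most $g/2$, and $e^*$ is not early.

By (8), $g\ge\delta s/(4k)\ge\delta^2|X|/(4k^2)$. So the deadlines of the middle elements differ by a factor of at most $4kW|X|/g\le\Lambda$, and they lie in one window. If there are middle elements, let $B$ be the group given by Lemma 2 for their levels. Now make the following changes.

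1. Delete $Q$ and the early elements.
2. Replace each middle element, in place, by a fresh element of $B\cap K_t$ from its level $t$.
3. Directly after the place of $e^*$, insert $g$ fresh elements of $K_t$, where $t$ is the level of $e^*$. Take them from $B$ if $e^*$ is a middle element.
4. Move all late elements to directly after these $g$ elements.

Consider the replacement of a middle element $e$. If $e$ was ordinary, the new load is at most $\kappa|X_e|$, because the prefix has not grown. If $e$ was special, note that each element of $X_e\cap O$ has left the prefix or been replaced by an element of $B$. So the new load is at most

$$m+\kappa|X_e\setminus O|+|X_e\cap O|\le\sigma(X_e).$$

Either way, the load is at most $d(e)-\operatorname{pen}(X_e)$.

If $e^*$ is a middle element, the $g$ extra elements obey the same bound as its replacement, increased by at most $\kappa g$. By (9) they meet their deadline. The late elements, and the extra elements when $e^*$ is late, have prefixes of size at most $|X|+g\le2|X|$. Their loads are at most $2k|X|$, so they also meet their deadlines.

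Replacements do not lower the value. We lose at most $g/2$ on the early elements and gain at least $g$ from the extra ones. This proves (10). □

## 4 An Explicit Hard Family

In this section the solver becomes an actual polynomial time algorithm, and the lower bound applies to algorithms that see the whole description of the system.

**Theorem 5.** *Fix parameters as in case (a) or (b) of Theorem 4. To each Boolean formula $\varphi$ with at most one satisfying assignment we can associate a weighted $k$-extendible system on $\mathrm{poly}(|\varphi|)$ elements with the following properties.*

1. *Given $\varphi$, the weights, an independence test and an $(\alpha,W)$-solver are computable in deterministic polynomial time.*
2. *Unless NP = RP, no randomized polynomial time algorithm achieves the ratio stated in that case of Theorem 4 on all these systems.*

The condition on $\varphi$ is a promise on the input, and the degrees of the polynomials depend on the fixed parameters. Following Dobzinski and Vondrák [3], we let the hidden set encode the satisfying assignment. We use two known results.

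- **Guruswami and Sudan [8].** Given at most $N$ distinct points of $\mathbb F_q^2$ and integers $\nu\ge1$ and $\theta>\sqrt{\nu N}$, one can list, in time polynomial in $N$ and $q$, all polynomials of degree at most $\nu$ that pass through at least $\theta$ of the points.
- **Valiant and Vazirani [14].** If a randomized polynomial time algorithm finds the satisfying assignment of every uniquely satisfiable formula with probability at least a positive constant, then NP = RP.

*Proof of Theorem 5.* Use the constants from the proof of Theorem 4. Let $\varphi$ have $\nu$ variables, and choose a sufficiently large prime $p\ge|\varphi|^{10}$ with $p=O(|\varphi|^{10})$. If $\varphi$ is unsatisfiable, its system is the public one, and no set counts as revealing. If $\varphi$ has the satisfying assignment $(\xi_1,\dots,\xi_\nu)$, its system is the planted one with $f(i)=\sum_j\xi_j\,i^j\in\mathbb F_q$.

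View the column elements as points of $\mathbb F_q^2$. We have $\nu N=O(p^{2.5})<\theta^2$. Given a set of at most $N$ elements, we can therefore list all polynomials of degree at most $\nu$ through $\theta$ of its points, and test their coefficients against $\varphi$. This decides whether the set is revealing. If it is, we also recover the satisfying assignment, and hence $O$.

To test a set for independence, reject it if it has more than $R$ elements. Otherwise use the planted loads if it is revealing, and the public loads if it is not.

Next we show that an optimal extension can be found in polynomial time in the public system, and also in the planted system once $O$ is known. Enumerate the polynomially many lists of at most $L$ groups. For each list, omit all other groups from the definition of $\pi_b$. This creates no new independent sets, and every independent set survives for the list of its large groups.

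For a fixed list, classify the elements by their level and by their membership in $C$, in the listed groups and, for the planted system, in $O$. There are $O(1)$ classes, and elements of a class are interchangeable as far as independence is concerned. Take all of $C$, and enumerate how many elements to take from each class outside $C$. Take those with the largest values of $v$, test independence, and keep the best solution.

The solver of Section 3 can now be implemented directly. It tests whether the kernel or a group is revealing. If not, it computes an optimal public extension and tests that as well. It returns this extension if no test succeeds. Otherwise it knows $O$ and computes an optimal planted extension. This proves the first property.

Finally, suppose an algorithm has ratio $r<\Gamma$, and run it on a uniquely satisfiable $\varphi$. By (4), its output weighs more than $U$ with probability at least $1/r-1/\Gamma$. By Lemma 3 such an output is dependent in the public system. It is therefore revealing, and it gives us the satisfying assignment. Hence NP = RP. □

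Taking $k=2$ and $\alpha=W=1$ gives the example announced in the abstract.

**Corollary 2.** *For every $\epsilon>0$ there is a family of 2-extendible systems, described as in Theorem 5, in which a largest independent set can be found in polynomial time after any deletions and contractions, but maximum weight has no polynomial time $(2-\epsilon)$-approximation unless NP = RP.*

## 5 Conclusion

Greedy attains its worst case on 0-1 weights, but solving those instances need not lead to a better algorithm for a $k$-extendible system. We determined exactly what an unweighted solver is worth, and found the leading term for exact solvers with a bounded range of weights. It remains open whether the guarantee of Theorem 2, optimized over $\gamma$, is best possible for every pair $(\alpha,W)$.

## References

1. A. Bernstein, J. Chen, A. Dudeja, Z. Langley, A. Sidford, and T.-W. Tu. Matching composition and efficient weight reduction in dynamic matching. arXiv:2410.18936, 2024.
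2. D. Bradac, S. Singla, and G. Zuzic. (Near) optimal adaptivity gaps for stochastic multi-value probing. arXiv:1902.01461, 2019.
3. S. Dobzinski and J. Vondrák. From query complexity to computational complexity. In *STOC*, 2012.
4. A. Dudeja and M. Grilnberger. A weighted-to-unweighted reduction for matroid intersection. arXiv:2602.15702, 2026.
5. M. Feldman and R. Haba. Almost optimal semi-streaming maximization for k-extendible systems. arXiv:1906.04449, 2019.
6. M. Feldman, C. Harshaw, and A. Karbasi. Greed is good: Near-optimal submodular maximization via greedy optimization. In *COLT*, 2017.
7. M. Gupta and R. Peng. Fully dynamic (1+ε)-approximate matchings. In *FOCS*, 2013.
8. V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory*, 45(6):1757–1767, 1999.
9. M. Hajiaghayi and D. Mittal. Settling the approximability of k-set packing, k-dimensional matching, and k-matroid intersection. arXiv:2612.07662, 2026.
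10. B. Korte and D. Hausmann. An analysis of the greedy heuristic for independence systems. *Annals of Discrete Mathematics*, 2:65–74, 1978.
11. J. Lee, M. Sviridenko, and J. Vondrák. Matroid matching: The power of local search. *SIAM Journal on Computing*, 42(1):357–379, 2013.
12. J. Mestre. Greedy in approximation algorithms. In *ESA*, 2006.
13. N. Singer and T. Thiery. Better approximation for weighted k-matroid intersection. In *STOC*, 2025.
14. L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.
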